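\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On subexponential-time algorithms\\ for the maximum-entropy sampling problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum-entropy sampling problem (MESP) asks for an order-$s$ principal submatrix of greatest determinant in an order-$n$ covariance matrix. For some $c>1$, it is NP-hard to come within a factor $c^n$ of the optimum. We prove that for every $\eps>0$ and every covariance matrix, a factor $e^{\eps s}$ can be reached deterministically in time $2^{\eps n}$, up to a polynomial factor. We obtain the exact optimum within the same time, in expectation, when the correlations are arbitrary and the variances carry a small random perturbation. The main step is a sparsification of the log-determinant of a dense matrix. It reduces MESP to constraint systems of linear total width, which we solve with a theorem from the recent work refuting the exponential-time hypothesis. In contrast, branch-and-bound with the factorization and linx bounds needs exponentially many nodes to certify the same accuracy, even with mixing and variable fixing.
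\end{abstract}

\section{Introduction}\label{sec:int}

Throughout, $C$ is a rational covariance matrix of order $n\ge2$, its index set is $N:=\{1,\ldots,n\}$, and $s$ is an integer with $0<s<n$ and $s\le\rank(C)$. The \emph{maximum-entropy sampling problem} is
\begin{equation}\tag{MESP}\label{MESP}
z(C,s):=\max\left\{\ldet C[S(x),S(x)]~:~\ee^\top x=s,~x\in\{0,1\}^n\right\},
\end{equation}
where $S(x):=\{i: x_i=1\}$ and $\ldet:=\log\det$. Its solution is a most informative choice of $s$ out of $n$ jointly Gaussian variables \citep{SW}. When side constraints $Ax\le b$ are added, the problem is called CMESP.

\citet*{KLQ} proved that \ref{MESP} is NP-hard and introduced branch-and-bound for it. Most work since then has gone into upper bounds. Two of the strongest are the linx bound of \citet{linx} and the factorization bound of \citet{Nikolov} and \citet{LiXie}. \citet*{CFL} studied these two together. They applied the mixing technique of \citet{Mixing} to them, gave rules for fixing variables, and proposed building a branch-and-bound algorithm from these parts. For later refinements, see \citet{Survey} and \citet{ShenKK}.

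When $s$ is proportional to $n$, the guarantees for all of this are weak. The factorization bound and its rounding leave a gap of at most $s$ \citep{Nikolov,LiXie}. Unless P${}={}$NP, no polynomial-time algorithm has gap $o(s)$ \citep{CMI,DEFM}, or even gap $o(n)$ \citep{Ohsaka}. Polynomial-time exact algorithms are known for very special matrices, such as tridiagonal ones \citep{AlThani}. For general $C$ and $s=n/2$, we know of no earlier method that guarantees a gap $o(n)$ in time $(2-\Omega(1))^n$.

We prove that subexponential time is enough. We use a tool that became available in 2026, when the exponential-time hypothesis was refuted \citep{Claude,OpenAI}: constraint systems with $O(n)$ occurrences of variables, and with no constraint on more than $o(n)$ variables, can be solved in time $2^{o(n)}$ (see Theorem \ref{thm:csp}). This tool does not apply to \ref{MESP} as it stands. The objective depends on about $n^2/2$ independent entries, and it couples all of the variables. Our contribution is to show that the objective can nevertheless be sparsified, for every $C$.

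In Section \ref{sec:words}, we consider traces of products in which fixed matrices alternate with diagonal matrices of $\pm1$ variables.
\begin{itemize}
\item We split each fixed matrix into a sparse part, a ``flat'' part and a small error, keeping all spectral norms bounded.
\item We prove that a product of flat parts has negligible trace once the variables are suitably centered. The centers come from a list of size $2^{\eps n}$, and the centering can be checked separately on short blocks of variables.
\item We conclude that sums of such traces can be maximized within $\eps n$ in time $O^*(2^{\eps n})$.
\end{itemize}

In Section \ref{sec:mesp}, we apply this to \ref{MESP}. For every fixed $\eps>0$, our main results are as follows.
\begin{itemize}
\item For all $C$ and $s$, we find a feasible solution and an upper bound that differ by at most $\eps\min\{s,n-s\}$, in time $O^*(2^{\eps n})$. We make no assumption on the rank, sparsity or conditioning of $C$ (Theorem \ref{thm:main}).
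\item We solve \ref{MESP} \emph{exactly} in expected time $O^*(2^{\eps n})$ when the variances are randomly perturbed, for example by at most one percent, and the correlations are arbitrary (Theorem \ref{thm:smooth}).
\item For matrices of bounded condition number, we also allow side constraints (Theorem \ref{thm:cmesp}).
\item Branch-and-bound with the relaxations and fixing rules of \citet{CFL} can need $2^{\Omega(n)}$ nodes to certify a gap of $n/40$ (Proposition \ref{prop:lower}).
\end{itemize}

In Section \ref{sec:discussion}, we describe the limits of these results and some open questions.

Several of our devices are adapted from other areas. The splitting is a regularity lemma in the style of \citet{FK} and \citet{AFKS}, with the clipping step of \citet{TTV}. That step also gives our centers. Enumerating small samples of an optimal solution is due to \citet{AKK}, and describing a function through a small set of approximate gradients appears in \citet{CD}. Centering the factors of an alternating product is standard in free probability \citep{VDN}.

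\medskip
\noindent{\bf Notation.}
We write $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, and we call $B$ a \emph{contraction} if $\|B\|\le1$. A matrix is \emph{$d$-sparse} if each row and each column has at most $d$ nonzeros. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. We use $\circ$ for the entrywise product, $A\bullet B$ for $\tr(A^\top B)$, and $\ee$ for the vector of ones. For vectors named $y$, $z$ or $u$, the capital letter is the diagonal matrix; for example, $\hat Z_t:=\Diag(\hat z_t)$. The map $\clip$ moves each entry to the nearest point of $[-1,1]$, and $h$ is the binary entropy function, in bits. Finally, $O^*(\cdot)$ hides a polynomial in $n$ and the encoding length of the numerical data. This polynomial, and all constants, may depend on fixed parameters such as $\eps$, which we take to be rational.

\section{Sparsification}\label{sec:words}

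\subsection{Systems and words}

A \emph{system} consists of variables with values in $\{-1,1\}$ and of constraints. A constraint is an arbitrary condition on some of the variables, given by its truth table, and its \emph{width} is the number of these variables. The \emph{total width} is the sum of the widths of the constraints. We assume that every variable occurs in some constraint.

\begin{thm}[{\citealp[Theorem 1]{Ring}}]\label{thm:csp}
For every $\eps>0$, there is a constant $c_\eps\ge1$ such that the number of solutions of a system with total width $w$ and largest width $b$ can be computed with $c_\eps^{\,b}\,2^{\eps w}$ operations.
\end{thm}

The cited theorem is about partition functions of ring-valued constraints, and we have stated its $0/1$-valued case. The arithmetic can be done modulo $2^{w+1}$, so an operation takes polynomial time. We only need to decide whether there is a solution. If there is one, we find it by substituting values for the variables one at a time. Every other result that we use without proof in our algorithms is classical.

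A \emph{word of length $j$} is a function
\[
\tr(Y_1B_1Y_2B_2\cdots Y_jB_j),
\]
where $B_1,\ldots,B_j$ are rational contractions of order $n$, and each entry of each of the vectors $y_1,\ldots,y_j$ is a variable of the system. A variable may occur many times. A word of length one is a linear function, and our plan is to shorten words until they have length one.

\subsection{Splitting}

For a matrix $B$ of order $n$, we define
\[
\mu(B):=\frac1n\max\left\{M\bullet B~:~M\mbox{ is a signed permutation matrix}\right\}.
\]
This is a norm, and computing it is an assignment problem. We let $M(B)$ be the maximizer returned by some fixed polynomial-time algorithm. Informally, $B$ is \emph{flat} if $\mu(B)$ is small. For every $B$, we have
\begin{equation}\label{eq:mu1}
\|\diag(B)\|_1\le n\mu(B),\qquad n\mu(B)^4\le\|B\circ B\|_F^2,\qquad \|B\circ B\|\le\|B\|^2.
\end{equation}
The second inequality is Jensen's. The third holds because the row and column sums of $B\circ B$ are at most $\|B\|^2$. If $B$ is a contraction, then $B\circ B$ is doubly substochastic, so it is bounded entrywise by a convex combination of permutation matrices. Hence
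\begin{equation}\label{eq:mu2}
\|B\circ B\|_F^2\le\sum_{a,b}B_{ab}^2\,|B_{ab}|\le n\mu(B),\qquad\mbox{if }\|B\|\le1.
\end{equation}

In the following lemma, it is important that the flatness can be as strong as we like relative to the sparsity.

\begin{lem}\label{lem:split}
Fix an integer $k\ge1$, a number $\eta>0$, and a function $\delta$ from the positive integers to $(0,1]$. There are a constant $\bar d$ and a polynomial-time algorithm that, given contractions $B_1,\ldots,B_k$ of order $n$, finds an integer $1\le d\le\bar d$ and contractions $D_t,E_t$ such that, for all $t$,
\[
D_t\mbox{ is $d$-sparse},\qquad \mu(E_t)\le\delta(d),\qquad \|B_t-D_t-2E_t\|_F\le\eta\sqrt n.
\]
\end{lem}

\begin{proof}
For a tuple $D=(D_1,\ldots,D_k)$ of contractions, let $\Phi(D):=\frac1n\sum_t\|B_t-D_t\|_F^2$. Then $0\le\Phi(D)\le4k$.

First, we describe a \emph{refinement} with parameter $\delta_0\in(0,1]$. It turns a tuple $D$ of $d$-sparse contractions into a tuple $D'$ of contractions with $\Phi(D')\le\Phi(D)$ and $\mu(B_t-D'_t)\le\delta_0$ for all $t$. The sparsity of $D'$ is bounded in terms of $k$, $d$ and $\delta_0$.

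By the Weierstrass theorem, there is an odd rational polynomial $q$ with $|q|\le1$ and $|q-\clip|\le\delta_0^2/10$ on $[-3,3]$. Suppose that $\mu(B_t-D_t)>\delta_0$ for some $t$. Let $Q$ agree with $B_t-D_t$ on the support of $M(B_t-D_t)$ and be zero elsewhere. Then $\|Q\|\le2$ and $\|Q\|_F^2\ge\delta_0^2n$. So $G:=D_t+Q$ satisfies $\|G\|\le3$ and
\[
\|B_t-G\|_F^2\le\|B_t-D_t\|_F^2-\delta_0^2n.
\]
Let $G=V_1\Sigma V_2^\top$ be a singular-value decomposition. We replace $D_t$ by the contraction $V_1q(\Sigma)V_2^\top$. The matrix $V_1\clip(\Sigma)V_2^\top$ is the Euclidean projection of $G$ onto the convex set of contractions, so it is at least as close to $B_t$ as $G$ is. The new $D_t$ is within $\delta_0^2\sqrt n/10$ of this projection. Because $\|B_t-G\|_F\le2\sqrt n$, the value of $\Phi$ falls by at least $\delta_0^2-0.41\delta_0^2>\delta_0^2/2$. Hence the refinement ends after at most $8k/\delta_0^2$ such steps. Because $q$ is odd, the new $D_t$ is a fixed linear combination of the matrices $G(G^\top G)^i$. So it is rational, and its sparsity is bounded in terms of the previous sparsity and $\delta_0$.

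Now start with $D:=0$. In each round, let $d\ge1$ be least such that all $D_t$ are $d$-sparse, and let $D'$ be the refinement of $D$ with parameter $\delta(d)$. If $\sum_t\|D'_t-D_t\|_F^2\le\eta^2n$, then we return $D_t$ and $E_t:=(B_t-D'_t)/2$, which have the required properties. Otherwise, we replace $D$ by $(D+D')/2$. By the parallelogram law, this lowers $\Phi$ by at least $\eta^2/4$. So the number of rounds is bounded by a constant. Therefore the sparsity and the number of matrix operations are also bounded by constants.
\end{proof}

\subsection{Sampling}

We cannot simply discard the flat parts. For example, the orthogonal Walsh--Hadamard matrix $E$ has $\mu(E)=1/\sqrt n$, but $EYE$ is a permutation matrix whenever $y$ is a row of $\sqrt nE$. So flat matrices can create sparse interactions, and which ones they create depends on the solution. We detect these interactions from small samples of the solution.

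For $0<p\le1/6$, let $\mathcal Z_p$ be the set of vectors in $\{0,\pm1/p\}^n$ that have at most $3pn$ nonzeros. Then $|\mathcal Z_p|\le2^{(h(3p)+3p)n}$.

\begin{lem}\label{lem:sample}
Let $r\ge0$, let $G,E_1,\ldots,E_r$ be contractions, and let $z_1,\ldots,z_r\in[-1,1]^n$. Suppose that $\mu(E_tZ_{t+1}E_{t+1}\cdots Z_rE_r)\le\theta$ for $1\le t\le r$. Then there are $\hat z_1,\ldots,\hat z_r\in\mathcal Z_p$ such that
\[
\mu\big(G\hat Z_1E_1\cdots\hat Z_rE_r-GZ_1E_1\cdots Z_rE_r\big)\le2rp^{-r}\theta^{1/4}.
\]
\end{lem}

\begin{proof}
We choose the vectors from left to right. Given $\hat z_1,\ldots,\hat z_{t-1}$, let
\[
G':=G\hat Z_1E_1\cdots\hat Z_{t-1}E_{t-1},\qquad B:=E_tZ_{t+1}E_{t+1}\cdots Z_rE_r.
\]
Then $\|G'\|\le p^{1-t}$, and $B$ is a contraction with $\mu(B)\le\theta$. Independently for each $i\in N$, set $\hat z_{ti}:=\mathrm{sign}(z_{ti})/p$ with probability $p|z_{ti}|$, and $\hat z_{ti}:=0$ otherwise. The entries of $\xi:=\hat z_t-z_t$ are independent, have mean zero, and are at most $1/p$ in absolute value. So $\mathbb E\,(w^\top\xi)^4\le3p^{-4}\|w\|_2^4$ for every vector $w$. We apply this to each entry of $\Delta:=G'\Diag(\xi)B$. By \eqref{eq:mu1} and \eqref{eq:mu2},
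\[
n\,\mathbb E\,\mu(\Delta)^4\le\mathbb E\,\|\Delta\circ\Delta\|_F^2\le3p^{-4}\|(G'\circ G')(B\circ B)\|_F^2\le3p^{-4t}\theta n.
\]
The expected number of nonzeros of $\hat z_t$ is at most $pn$. Because $\frac3{16}+\frac13<1$, Markov's inequality gives an outcome with $\mu(\Delta)\le2p^{-t}\theta^{1/4}$ and $\hat z_t\in\mathcal Z_p$. The difference in the statement is the sum of these $r$ matrices $\Delta$.
\end{proof}

\subsection{Centering}

Next, we establish the key lemma. Note that the list and the polytope in it are computed from the matrices alone.

\begin{lem}\label{lem:center}
Fix integers $j\ge2$ and $L\ge1$, and $\eta\in(0,1]$. There is a $\delta\in(0,1]$ with the following property. Suppose that we are given contractions $E_1,\ldots,E_j$ with $\mu(E_t)\le\delta$, and a partition of $N$ into $L$ blocks. Then, in time $O^*(2^{\eta n})$, we can compute a list $\mathcal U\subset[-1,1]^n$ of $O(2^{\eta n})$ vectors, and linear inequalities that define a polytope $\mathcal P\subseteq[-1,1]^n$, such that:
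\begin{itemize}
\item[(a)] each inequality involves the coordinates of only one block;
\item[(b)] $|\tr(Z_1E_1\cdots Z_jE_j)|\le\eta n$ for all $z_1,\ldots,z_j\in\mathcal P$;
\item[(c)] for every $y\in\{-1,1\}^n$, there is a $u\in\mathcal U$ with $(y-u)/2\in\mathcal P$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\theta_j:=\eta$. For $\ell=j,j-1,\ldots,2$, we set $\alpha_\ell:=\theta_\ell/(4L)$, and then we choose first $p_\ell\in(0,1/6]$ and next $\theta_{\ell-1}\in(0,\theta_\ell]$ so small that
\begin{equation}\label{eq:par}
2j\big(h(3p_\ell)+3p_\ell\big)\le\eta\alpha_\ell^2,\qquad 2jp_\ell^{-j}\theta_{\ell-1}^{1/4}\le\theta_\ell/4.
\end{equation}
Let $\delta:=\theta_1$.

Consider $1\le a<b\le j$, and let $\ell:=b-a+1$. For each choice of $\hat z_{a+1},\ldots,\hat z_b$ and $\check z_{a+1},\ldots,\check z_{b-1}$ in $\mathcal Z_{p_\ell}$, we compute
\begin{equation}\label{eq:test}
\begin{aligned}
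M&:=M\big(E_a\hat Z_{a+1}E_{a+1}\cdots\hat Z_bE_b\big),\\
v&:=\clip\big(\diag\big(E_bM^\top E_a\check Z_{a+1}E_{a+1}\cdots\check Z_{b-1}E_{b-1}\big)\big).
\end{aligned}
\end{equation}
Let $\mathcal V_\ell$ consist of the vectors obtained from $v$ or $-v$ by keeping the coordinates of one block and zeroing the others, over all such choices with $b-a+1=\ell$. By \eqref{eq:par}, we have $|\mathcal V_\ell|\le2Lj\,2^{\eta\alpha_\ell^2n}$. We define
\[
\mathcal P:=\left\{z\in[-1,1]^n~:~w^\top z\le\alpha_\ell n\mbox{ for all }2\le\ell\le j\mbox{ and }w\in\mathcal V_\ell\right\}.
\]
Then (a) holds.

For (b), let $z_1,\ldots,z_j\in\mathcal P$, and define $B^{a,b}:=E_aZ_{a+1}E_{a+1}\cdots Z_bE_b$. We claim that $\mu(B^{a,b})\le\theta_\ell$, where $\ell=b-a+1$. For $\ell=1$, this is the hypothesis. Let $\ell\ge2$, and assume the claim for shorter products. Each of them then has $\mu\le\theta_{\ell-1}$.

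We apply Lemma \ref{lem:sample} to $B^{a,b}$, with $G:=E_a$ and $p:=p_\ell$. By \eqref{eq:par}, it gives $\hat z_{a+1},\ldots,\hat z_b$ for which the sampled product $\hat B$ has $\mu(\hat B-B^{a,b})\le\theta_\ell/4$. With $M:=M(\hat B)$, we get
\begin{equation}\label{eq:first}
n\mu(B^{a,b})\le M\bullet\hat B+\theta_\ell n/4\le M\bullet B^{a,b}+\theta_\ell n/2.
\end{equation}
Now $M\bullet B^{a,b}=z_b^\top v_0$, where $v_0:=\diag(E_bM^\top B^{a,b-1})\in[-1,1]^n$. We apply Lemma \ref{lem:sample} again, this time to $E_bM^\top B^{a,b-1}$ with $G:=E_bM^\top E_a$. It gives $\check z_{a+1},\ldots,\check z_{b-1}$ for which the vector $v$ in \eqref{eq:test} satisfies $\|v-v_0\|_1\le\theta_\ell n/4$. Here we used \eqref{eq:mu1}, and the fact that clipping moves no entry away from $v_0$. The vector $v$ is a sum of $L$ members of $\mathcal V_\ell$, and $z_b\in\mathcal P$. Therefore
\[
M\bullet B^{a,b}\le z_b^\top v+\theta_\ell n/4\le L\alpha_\ell n+\theta_\ell n/4=\theta_\ell n/2.
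\]
With \eqref{eq:first}, this proves the claim. Then (b) follows from $|\tr(Z_1B^{1,j})|\le n\mu(B^{1,j})\le\eta n$.

For (c), start with $u:=0$. If $(y-u)/2\notin\mathcal P$, then $w^\top(y-u)>2\alpha_\ell n$ for some $\ell$ and $w\in\mathcal V_\ell$, and we replace $u$ by $\clip(u+\alpha_\ell w)$. Because $\|w\|_2^2\le n$, this lowers $\|y-u\|_2^2$ by at least $\alpha_\ell^2n$. The initial value is $n$. So the process stops, and the indices $\ell_1,\ell_2,\ldots$ that it uses satisfy $\sum_i\alpha_{\ell_i}^2\le1$.

Let $\mathcal U$ contain the outcome of every sequence of updates that satisfies this inequality. The sequences $(\ell_i)$ are bounded in length and in number. For each one, the number of choices of the vectors $w$ is $\prod_i|\mathcal V_{\ell_i}|=O(2^{\eta n})$.
\end{proof}

\subsection{Shortening words}

We can now maximize sums of words. We allow a system of side constraints, because each step of the induction adds to that system.

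\begin{thm}\label{thm:words}
For all integers $j,m\ge1$ and every $\eps\in(0,1]$, there are a constant $\beta=\beta(j,m,\eps)\in(0,\eps]$ and a deterministic $O^*(2^{\eps n})$-time algorithm for the following task. We are given
\begin{itemize}
\item a system $\Psi$ with total width at most $mn$ and largest width at most $\beta n$,
\item a function $g$ that is a constant plus at most $m$ words, each of length at most $j$.
\end{itemize}
The algorithm either reports correctly that $\Psi$ has no solution, or returns a solution at which $g$ is within $\eps n$ of its maximum over the solutions of $\Psi$.
\end{thm}

\begin{proof}
We use induction on $j$. We may assume that $n$ exceeds any given constant, because there are at most $mn$ variables, and otherwise we enumerate.

Let $j=1$. Apart from its constant, $g$ is a sum of at most $mn$ terms, each a variable times a coefficient in $[-1,1]$. Let $c:=\max\{2,c_{\eps/(4m)}\}$, and choose $0<\beta\le\eps/(4\log_2c)$. We divide the terms into $k\le2m/\beta+1$ groups of at most $\beta n$ terms. There are at most $(2n+1)^k$ ways to prescribe the integer parts of the group sums. For each way, we add the $k$ corresponding constraints to $\Psi$. The total width is then at most $2mn$, so Theorem \ref{thm:csp} finds a solution, if there is one, in time $O^*(c^{\beta n}2^{\eps n/2})=O^*(2^{\eps n})$. The best solution found is within $k\le\eps n$ of the maximum.

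Now let $j\ge2$. We first fix the constants. Let $\eta:=\eps/(8\cdot4^jm)$. For each $d\ge1$, let
\[
m_d:=2\cdot4^jmd,\qquad \beta_d:=\beta(j-1,m_d,\eps/4),\qquad L_d:=\lceil2/\beta_d\rceil,
\]
and let $\delta(d)$ be given by Lemma \ref{lem:center} for $j$, $L_d$ and $\eta$. Let $\bar d$ be given by Lemma \ref{lem:split} for $k:=jm$, $\eta$ and this function $\delta$. We set $\beta:=\min_{d\le\bar d}\beta_d$.

The algorithm applies Lemma \ref{lem:split} to the matrices of all words of length $j$ at once, and obtains some $d\le\bar d$. It divides $N$ into $L_d$ blocks, each of size at most $\beta_dn$. Shorter words are left unchanged. Each word $\tr(Y_1B_1\cdots Y_jB_j)$ of length $j$ is treated as follows.

\smallskip
\noindent\emph{Expanding.} We replace the matrices $B_t$ by $D_t+2E_t$, one at a time. By the Cauchy--Schwarz inequality, each replacement changes the word by at most $\eta\sqrt n\cdot3^{j-1}\sqrt n$. So the total change is at most $j3^{j-1}\eta n\le4^j\eta n$. Multiplying out gives $3^j$ words, counted with multiplicity. Of these, $2^j$ are equal to $\tr(Y_1E_1\cdots Y_jE_j)$, and each of the others contains some $D_t$.

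\smallskip
\noindent\emph{Words with a sparse factor.} By K\H{o}nig's edge-coloring theorem, $D_t$ is a sum of $d$ contractions $Q$, each supported on the positions $(i,\pi(i))$ of some permutation $\pi$. For each such $Q$, we introduce $n$ new variables $y'_i$, with the constraints
\[
y'_i=y_{t,i}\,y_{t+1,\pi(i)},\qquad i\in N,
\]
where $y_{j+1}:=y_1$. Then $Y_tQY_{t+1}=Y'Q$. So a word that contains $D_t$ equals a sum of $d$ words of length $j-1$. The new constraints have width at most $3$, and over all $t$ their total width is at most $3jdn$.

\smallskip
\noindent\emph{The flat word.} We compute $\mathcal U$ and $\mathcal P$ for $E_1,\ldots,E_j$ by Lemma \ref{lem:center}. We branch over all choices of $u_1,\ldots,u_j\in\mathcal U$, and we require that $z_t:=(y_t-u_t)/2$ lie in $\mathcal P$ for every $t$. By part (a) of the lemma, this amounts to $jL_d$ constraints, each of width at most $\beta_dn$, and of total width at most $jn$. Expanding $\tr((Y_1-U_1)E_1\cdots(Y_j-U_j)E_j)$, we find that
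\[
\tr(Y_1E_1\cdots Y_jE_j)-2^j\tr(Z_1E_1\cdots Z_jE_j)
\]
is a signed sum of $2^j-1$ traces, in each of which some $Y_t$ is replaced by the fixed contraction $U_t$. Each of these traces is a word of length less than $j$, or a constant. We use this signed sum in place of the flat word. By part (b), the error for all $2^j$ copies together is at most $4^j\eta n$.

\smallskip
Thus every choice of the centers $u_t$, for all words together, gives a system $\Psi'$ that extends $\Psi$, and a function $g'$. The function $g'$ is a constant plus at most $m(3^jd+4^j)\le m_d$ words of length at most $j-1$. The system $\Psi'$ has total width at most $(1+3jd+j)mn\le m_dn$ and largest width at most $\beta_dn$. At every solution of $\Psi'$, we have
\[
|g-g'|\le2\cdot4^jm\eta n=\eps n/4.
\]
We run the algorithm for $(j-1,m_d,\eps/4)$ on each pair $(\Psi',g')$, and among the solutions found we return one that is best for $g$. By part (c) of Lemma \ref{lem:center}, every solution of $\Psi$ extends to a solution of some $\Psi'$. So we detect infeasibility correctly, and otherwise we lose at most $3\eps n/4$.

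There are $O(2^{jm\eta n})=O(2^{\eps n/4})$ pairs. For each one, we write the truth tables in time $O^*(2^{\beta_dn+\eta n})=O^*(2^{\eps n/2})$, and the recursive call takes time $O^*(2^{\eps n/4})$. This gives the stated running time.
\end{proof}

\begin{rem}
The choice of constants is not circular, because the total width $m_dn$ does not depend on the number of blocks. The sparsity $d$ determines how short the blocks must be, and that determines the flatness $\delta(d)$ that we ask of Lemma \ref{lem:split}.
\end{rem}

\section{Upper bounds and exact solution}\label{sec:mesp}

\subsection{A regularized linx objective}

To apply Theorem \ref{thm:words}, we approximate the logarithm by a polynomial of fixed degree. For this, we must deal with eigenvalues that are very large or very small.

Multiplying $C$ by a positive number shifts all objective values of \ref{MESP} equally. So we may assume that
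\begin{equation}\label{eq:scale}
1/2\le\lambda_s(C)\le2,
\end{equation}
because a suitable power of two can be found in polynomial time. For $x\in\{0,1\}^n$ and $S\subseteq N$, we define
\[
H(x):=\Diag(x)-(I+C)^{-1},\qquad P(S):=\frac{\det C[S,S]}{\det(I+C)},\qquad P^*:=\max_{|S|=s}P(S).
\]
The eigenvalues of $H(x)$ lie in $[-1,1]$, and $\sum_{S\subseteq N}P(S)=1$. From $(I+C)H(x)=C\Diag(x)-\Diag(\ee-x)$, we get
\begin{equation}\label{eq:H}
|\det H(x)|=P(S(x)).
\end{equation}
This is a form of the identity behind the bound of \citet{linx}. Indeed, $(I+C)H(x)^2(I+C)$ is the linx matrix $C\Diag(x)C+\Diag(\ee-x)$. For $\tau>0$, we define
\[
f_\tau(x):=\tfrac12\ldet\big(H(x)^2+\tau^2I\big)=\log\big|\det\big(H(x)+\mathrm i\tau I\big)\big|.
\]
Clearly $f_\tau(x)\ge\log P(S(x))$. The difference can be infinite, but we will see that $f_\tau(x)$ is large only if a good feasible solution is near $x$. First, we show how to repair the cardinality of a set.

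\begin{lem}\label{lem:repair}
Assume \eqref{eq:scale}. Let $T\subseteq N$ and $k:=\big||T|-s\big|$. There is a set $S$ with $|S|=s$, $|S\triangle T|=k$ and $P(T)\le2^k\binom nkP(S)$. Consequently, $P^*\ge8^{-n}$.
\end{lem}

\begin{proof}
We may assume that $k>0$ and $P(T)>0$. Recall that the product of the $r$ greatest eigenvalues of a positive semidefinite matrix is at most the sum of its principal minors of order $r$.

If $|T|=s+k$, then by interlacing, the $k$ least eigenvalues of $C[T,T]$ are at most $\lambda_s(C)\le2$. So $P(T)\le2^k\sum P(S)$, where the sum is over the $s$-subsets $S$ of $T$.

If $|T|=s-k$, let $C'$ be the Schur complement of $C[T,T]$ in $C$. When padded with zeros, $C'$ differs from $C$ by a matrix of rank $|T|$. So $\lambda_k(C')\ge\lambda_s(C)\ge1/2$ by Weyl's inequality, and the principal minors of $C'$ of order $k$ sum to at least $2^{-k}$. Again $P(T)\le2^k\sum P(S)$, where now the sum is over the $s$-sets $S$ that contain $T$.

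In both cases, the sum has at most $\binom nk$ terms. Finally, $1=\sum_TP(T)\le2^n\cdot4^nP^*$.
\end{proof}

\begin{lem}\label{lem:round}
Assume \eqref{eq:scale}. Let $0<\tau\le\rho\le1/4$, with $\tau^\rho\le1/64$. If $x$ is feasible for \ref{MESP} and $f_\tau(x)\ge\log P^*-3\rho n$, then there is a set $S$ with $|S|=s$, $|S\triangle S(x)|\le2\rho n$ and
\[
\ldet C[S,S]\ge z(C,s)-(6\rho+h(\rho))n-1.
\]
\end{lem}

\begin{proof}
The function $w\mapsto\det(\Diag(w)-(I+C)^{-1})$ is affine in each coordinate, so it is interpolated by its values on $\{0,1\}^n$. Taking $w:=x+\mathrm i\tau\ee$ and using \eqref{eq:H}, we get
\[
e^{f_\tau(x)}\le\sum_{T\subseteq N}c_TP(T),\qquad\mbox{where }c_T:=\prod_{a\in T}|w_a|\prod_{a\notin T}|1-w_a|.
\]
The factor of $c_T$ for an index $a$ equals $\tau$ if $a\in T\triangle S(x)$, and otherwise it is at most $1+\tau$. In particular, $\sum_Tc_T\le(1+2\tau)^n\le e^{2\rho n}$.

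If $|T\triangle S(x)|>\rho n$, then $c_T\le2^n64^{-n}$. So these sets together contribute at most $32^{-n}\le4^{-n}P^*\le\frac12e^{f_\tau(x)}$, where we used $3\rho\le3/4$ and $n\ge2$.

Let $S$ maximize $P$ over the $s$-sets with $|S\triangle S(x)|\le2\rho n$. If $|T\triangle S(x)|\le\rho n$, then Lemma \ref{lem:repair} applies with $k\le\rho n$, and it gives $P(T)\le2^{(\rho+h(\rho))n}P(S)$. Hence
\[
\tfrac12e^{-3\rho n}P^*\le\tfrac12e^{f_\tau(x)}\le e^{2\rho n}\,2^{(\rho+h(\rho))n}P(S).
\]
Taking logarithms completes the proof.
\end{proof}

\subsection{Closing the gap}

Next, we present our main result.

\begin{thm}\label{thm:main}
For every $\eps>0$, there is a deterministic $O^*(2^{\eps n})$-time algorithm that, for every instance of \ref{MESP}, finds a set $S$ with $|S|=s$ and
\[
\ldet C[S,S]\le z(C,s)\le\ldet C[S,S]+\eps\min\{s,n-s\}.
\]
\end{thm}

\begin{proof}
Choose $\alpha\in(0,1/2)$ with $h(\alpha)\le\eps$. If $\min\{s,n-s\}\le\alpha n$, or if $n$ is below a constant, then we enumerate all feasible solutions. So it is enough to reach a gap of $\eps\alpha n$ for large $n$. Choose $\rho\in(0,1/4]$ with $6\rho+h(2\rho)<\eps\alpha$, choose $\tau$ as in Lemma \ref{lem:round}, and scale $C$ to satisfy \eqref{eq:scale}.

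Fix a rational polynomial $q$ that is within $\rho$ of $t\mapsto\frac12\log(t^2+\tau^2)$ on $[-1,1]$. With $y:=2x-\ee$, we have $H(x)=(Y+R)/2$, where $R:=I-2(I+C)^{-1}$ is a contraction. Let
\[
g(y):=\tr q\big((Y+R)/2\big).
\]
Then $|g(y)-f_\tau(x)|\le\rho n$. The trace of a product of factors $Y$ and $R$ is a word or a constant. Also, a word times a rational number $c$ is a sum of $\lceil|c|\rceil$ words. So $g$ is a constant plus at most $m$ words of length at most $j$, where $j,m\ge1$ depend only on $q$.

Let $\beta:=\beta(j,m,\rho)$, and divide $N$ into $L:=\lceil2/\beta\rceil$ blocks of size at most $\beta n$. There are at most $(n+1)^L$ ways to prescribe how many of the $s$ indices are taken from each block. Each way is a system of total width $n$. We apply Theorem \ref{thm:words} to each of these systems. This gives a feasible $x$ that maximizes $g$ within $\rho n$ over all feasible solutions of \ref{MESP}. If $x^*$ is optimal for \ref{MESP}, then
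\[
f_\tau(x)\ge f_\tau(x^*)-3\rho n\ge\log P^*-3\rho n.
\]
Finally, we examine the at most $2^{h(2\rho)n}$ feasible solutions within Hamming distance $2\rho n$ of $x$, and we return the best one. By Lemma \ref{lem:round}, its gap is at most $(6\rho+h(\rho))n+1\le\eps\alpha n$.
\end{proof}

\begin{rem}
By trying every $s$, we approximate the greatest principal minor of any order within a factor $e^{\eps n}$, in the same time. This is the MAP problem for determinantal point processes. Theorem \ref{thm:main} also applies to $0/1$ D-optimal design with $n$ candidate points, because that problem is an instance of \ref{MESP} of order $n$, up to an additive constant \citep[Section 4.1]{Survey}.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} itself yields a subexponential approximation scheme for a sparse constraint problem, so it is natural that the proof needs an ingredient like Theorem \ref{thm:csp}. In the manner of \citet{KLQ}, let $C:=I+G/6$, where $G$ is the adjacency matrix of a graph of maximum degree three. Because $\log(1+t)\le t-t^2/3$ for $|t|\le1/2$, a set $S$ that spans $k$ edges has $\ldet C[S,S]\le-k/54$, while a stable set has value $0$. So we can approximate the stability number within $\eps n$ in time $O^*(2^{\eps n})$, for every $\eps>0$.
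\end{rem}

\subsection{Branch-and-bound}

A subproblem of \ref{MESP} is again an instance of \ref{MESP}, so we can use the upper bound of Theorem \ref{thm:main} at every node of a branch-and-bound tree. Let $\nu(\Delta)$ be the number of feasible solutions whose objective value is at least $z(C,s)-\Delta$.

\begin{thm}\label{thm:exact}
For every $\eps>0$, there is a deterministic algorithm that solves \ref{MESP} exactly in time $O^*(2^{\eps n}\,\nu(\eps n))$.
\end{thm}

\begin{proof}
We branch on $x_1,\ldots,x_n$ in order. A rank computation tells us whether a node has a feasible solution with positive determinant, and we discard the node if it has none. If the node has only one feasible solution, then we evaluate it. Otherwise, we delete the indices fixed at $0$ and take the Schur complement with respect to the indices fixed at $1$. Theorem \ref{thm:main} then gives a solution in the node whose determinant is within a factor $\Lambda:=(1+\eps/2)^n$ of the best one in the node.

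We discard a node if $\Lambda$ times the determinant found there is less than the determinant found at the root. A node that contains an optimal solution is never discarded. A node that is kept contains a solution within $2\log\Lambda\le\eps n$ of $z(C,s)$. The nodes at each depth are disjoint, so we process at most $1+2n\,\nu(\eps n)$ nodes.
\end{proof}

Thus only an exponential number of near ties can make exact solution slow. Next, we show that a small uncertainty in the variances rules this out. This is a smoothed analysis in the sense of \citet{ST}. For related uses of randomness to limit near ties, see \citet{BV} and \citet{DDM}.

\begin{thm}\label{thm:smooth}
Fix $\eps>0$ and $\phi\ge1$. Let $C:=\Diag(r)\,C_0\Diag(r)$, where $C_0$ is an arbitrary rational covariance matrix of rank at least $s$, and $r_1,\ldots,r_n$ are independent positive random rationals of polynomial encoding length. Suppose that each $2\log r_i$ lies in any given interval of length $1/n$ with probability at most $\phi/n$. Then there is a deterministic algorithm that, given only $C$ and $s$, always solves \ref{MESP} exactly, and whose expected running time is $O^*(2^{\eps n})$.
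\end{thm}

For example, fix any $\sigma\in(0,1]$, and let $r_i$ be uniform on $\{1+\sigma k/n: k=1,\ldots,n\}$. Then the hypothesis holds with $\phi:=1+1/\sigma$. The matrices $C$ and $C_0$ have the same correlations.

\begin{proof}
We claim that
\begin{equation}\label{eq:count}
\mathbb E\,\nu(\Delta)\le\exp\big(4\sqrt{\phi(\Delta+1)n}\,\big).
\end{equation}
Given this, we apply Theorem \ref{thm:exact} with a parameter $\eps'$ such that $\eps'+4\sqrt{\phi\eps'}\log_2e<\eps$.

Let $\xi_i$ be $2\log r_i$ plus an independent uniform variable on $[0,1/n]$. Then $\xi_i$ has density at most $\phi$. We write $\xi(S):=\sum_{i\in S}\xi_i$. Let $\mathcal F$ be the family of $s$-sets that maximize $\ldet C_0[S,S]+\xi(S)$ within $\Delta':=\Delta+1$. This function exceeds $\ldet C[S,S]$ by an amount in $[0,1]$, so $\nu(\Delta)\le|\mathcal F|$.

A set $K\subseteq N$ is \emph{shattered} if every $J\subseteq K$ equals $S\cap K$ for some $S\in\mathcal F$. By the form of the Sauer--Shelah lemma due to \citet{Pajor}, at least $|\mathcal F|$ sets are shattered. Fix $K$ with $|K|=k$, and condition on the $\xi_i$ with $i\notin K$. For $J\subseteq K$, let
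\[
a_J:=\max\left\{\ldet C_0[S,S]+\xi(S\setminus K)~:~|S|=s,~S\cap K=J\right\}.
\]
If $K$ is shattered, then all of the numbers $a_J+\xi(J)$ lie in one interval of length $\Delta'$. Suppose that two vectors $\zeta,\zeta'\in\mathbb R^K$ have this property. Comparing $J:=\{i:\zeta_i>\zeta'_i\}$ with $K\setminus J$, we get $\|\zeta-\zeta'\|_1\le2\Delta'$. So all such vectors lie in an $\ell_1$-ball of volume $(4\Delta')^k/k!$. Therefore
\[
\mathbb E\,|\mathcal F|\le\sum_{k=0}^n\binom nk\frac{(4\phi\Delta')^k}{k!}\le\Bigg(\sum_{k\ge0}\frac{(4\phi\Delta'n)^{k/2}}{k!}\Bigg)^2=\exp\big(4\sqrt{\phi\Delta'n}\,\big),
\]
which proves \eqref{eq:count}.
\end{proof}

\subsection{CMESP}

The rounding in Lemma \ref{lem:round} can violate side constraints. When the condition number is bounded, we do not need it.

\begin{thm}\label{thm:cmesp}
For all $\eps\in(0,1]$ and $\kappa\ge1$, there is a constant $c>0$ with the following property. Suppose that $C\succ0$ has condition number at most $\kappa$, and that $A\in\mathbb Z^{k\times n}$ has entries of absolute value at most $a$, where $k\log_2(2na+1)\le cn$. Then, in time $O^*(2^{\eps n})$, we can either show that CMESP is infeasible, or find a feasible solution within $\eps n$ of its optimal value.
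\end{thm}

\begin{proof}
We scale $C$ so that its eigenvalues lie in $[1/(2\kappa),1]$. For binary $x$ and $X:=\Diag(x)$, the matrix $XCX+I-X$ has its eigenvalues in the same interval, and its determinant is $\det C[S(x),S(x)]$. Let $q$ be a rational polynomial within $\eps/4$ of the logarithm on this interval. With $X=(I+Y)/2$, the function $\tr q(XCX+I-X)$ is a constant plus at most $m$ words of length at most $j$, where $j,m\ge1$ depend only on $q$.

We divide $N$ into $L:=\lceil2/\beta(j,m,\eps/2)\rceil$ blocks of nearly equal size, and we set $c:=\eps/(2L)$. We prescribe the contribution of each block to $\ee^\top x$ and to $Ax$, in all ways that satisfy $\ee^\top x=s$ and $Ax\le b$. There are at most $(n+1)^L(2na+1)^{kL}=O^*(2^{\eps n/2})$ ways, and each is a system of total width $n$. We apply Theorem \ref{thm:words} to each, and return the best solution. The loss is at most $\eps n/2+2\cdot\eps n/4$.
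\end{proof}

In particular, we can allow $o(n/\log n)$ dense constraints with polynomially bounded integer coefficients.

\subsection{Comparison with the convex relaxations}

Finally, we show that the bounds used in practice cannot give Theorem \ref{thm:main}. Let $C=FF^\top$, with $F$ square and nonsingular. With $X:=\Diag(x)$, the factorization, complementary factorization and linx relaxations maximize
\begin{equation}\label{eq:three}
\begin{gathered}
\Gamma_s(F^\top XF),\qquad \Gamma_{n-s}\big(F^{-1}(I-X)F^{-\top}\big)+\ldet C,\\
\tfrac12\big(\ldet(\gamma CXC+I-X)-s\log\gamma\big),
\end{gathered}
\end{equation}
respectively, over $x\in[0,1]^n$ with $\ee^\top x=s$. Here $\gamma>0$ is a scale factor, and $\Gamma_s$ is the concave spectral function of \citet{Nikolov}. At a matrix of rank $s$, it equals the sum of the logarithms of the nonzero eigenvalues. A \emph{mixing} maximizes a convex combination of these three functions. The fixing rules of \citet{CFL} discard the part $x_i=0$ or $x_i=1$ of a node when a dual solution shows that the relaxation has a low enough value on that part.

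\begin{prop}\label{prop:lower}
Let $n$ be a multiple of $6$, and let $s:=n/2$. There is an integer matrix $C\succ0$ for which branch-and-bound on the variables needs at least $2^{n/12}/(n+1)$ nodes to prove the upper bound $z(C,s)+n/40$. This holds for arbitrary mixings and scale factors at every node, and with variable fixing.
\end{prop}

\begin{proof}
Let $W$ be a symmetric conference matrix of order $6$. So $W$ has zero diagonal, its other entries are $\pm1$, and $W^2=5I$. Let $C$ be block diagonal, with $n/6$ blocks equal to $3I+W$. A block has determinant $64$ and inverse $(3I-W)/4$, and its principal minors of order three are $18+2W_{ab}W_{bc}W_{ca}$. So its greatest principal minors of orders $0,\ldots,6$ are
\[
1,~3,~8,~20,~32,~48,~64.
\]
This sequence is strictly log-concave. Hence the optimal solutions are those that take, in every block, a triple with minor $20$. Because $W^2$ is diagonal, each pair lies in exactly two such triples. So a block has ten such triples, and each index lies in five of them.

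Let the columns of $V_+$ and $V_-$ be orthonormal bases of the two three-dimensional eigenspaces of $W$, and let $Q_\pm:=(V_+\pm V_-)/\sqrt2$. Then $Q_+Q_+^\top+Q_-Q_-^\top=I$ and $\det(Q_\pm^\top(3I+W)Q_\pm)=27$. Each function in \eqref{eq:three} is concave in the symmetric matrix $X$ on $0\preceq X\preceq I$. By an orthogonal change of basis, it equals $\ldet(Q^\top CQ)$ at $X=QQ^\top$, whenever $Q$ has $s$ orthonormal columns.

Consider a subproblem that contains an optimal solution $x^*$, and suppose that $k$ blocks have no fixed variable. Let $x$ be $1/2$ on these blocks, and let it agree with $x^*$ elsewhere. Then $\Diag(x)$ is the average of two orthogonal projections, which use $Q_+Q_+^\top$ and $Q_-Q_-^\top$, respectively, on these blocks. So every mixing has value at least
\[
z(C,s)+k\log(27/20)\ge z(C,s)+0.3k
\]
at $x$. The same argument applies after fixed variables are eliminated, because deletions and Schur complements leave these $k$ blocks intact.

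Hence such a subproblem can be discarded only if $k\le n/12$. In that case, at least $n/12$ blocks have a fixed variable, and the subproblem contains at most a fraction $2^{-n/12}$ of the optimal solutions. The discarded subproblems must cover all optimal solutions, and each node discards at most $n+1$ subproblems, counting those removed by fixing.
\end{proof}

These instances are easy once their block structure is noticed. The proposition concerns only the strength of the relaxations.

\section{Discussion}\label{sec:discussion}

We proved that, up to an additive error $\eps n$, \ref{MESP} reduces to $2^{\eps n}$ constraint systems of linear total width. With Theorem \ref{thm:csp}, this gives, in time $O^*(2^{\eps n})$ for every fixed $\eps>0$, (i) a gap of at most $\eps\min\{s,n-s\}$ for every covariance matrix, (ii) exact solution, in expected time, for arbitrary correlations and perturbed variances, and (iii) a gap of at most $\eps n$ for well-conditioned instances of CMESP with a moderate number of constraints. The gain over enumeration is largest for $s$ near $n/2$. Intermediate values of $s$ are also the ones that \citet{CFL} found hardest for their benchmark matrix of order $124$.

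These are complexity results, and they have clear limits. All of the running times rest on Theorem \ref{thm:csp}, which comes from a recent preprint. The constants are enormous, because Lemma \ref{lem:split} is applied at every level of an induction, and we do not propose the algorithms for computation. For exact solution in the worst case, we have not improved on enumeration, because $\nu(\eps n)$ can be as large as $\binom ns$.

Several questions remain. Can every instance of \ref{MESP} be solved exactly in time $O^*(c^n)$, for some $c<2$? When $s=o(n)$, can a gap of $\eps s$ be reached in time $O^*\big(\binom ns^{\eps}\big)$? Can the bound on the condition number be removed from Theorem \ref{thm:cmesp}? It would also be interesting to know whether branching on the linear functions in \eqref{eq:test}, rather than on single variables, can strengthen the factorization and linx bounds in practice.

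\end{document}
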